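# The Slepian–Wolf Region of Soft Random Geometric Graphs Above, At and Below the Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed lossless compression of a Soft Random Geometric Graph (SRGG) on $n$ nodes, where each encoder sees the neighbourhoods of one block of nodes. Baker and Dettmann found the rate region for a fixed number of encoders and mean degree much larger than $\log n$. We find it, with a strong converse, whenever the connection range tends to zero and the mean degree stays bounded away from zero. The connection function need only have a finite moment of some positive order. For mean degree $O(\log n)$ the region has a new term, which counts connected components. We also let the number of encoders grow, with bounded normalised rates. For mean degree much larger than $\log n$ the blocks are arbitrary and may be single nodes. Otherwise their sizes must tend to infinity, however slowly, and we show that this condition cannot be dropped.

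## I. Introduction

The topology of a large wireless network is seldom known in one place. Each device knows its own links, and a controller that needs the whole graph must assemble it from separate reports. A standard model for such networks is the *Soft Random Geometric Graph* (SRGG), in which the probability of a link depends on the distance between its ends [2]. We ask how short the reports can be.

Most of what is known concerns a single encoder. Janson [3] found the leading term of the entropy of dense graphon models. Bounds and asymptotics for SRGGs and related graphons appear in [4]–[6], and [7] treats centralised lossless and lossy compression, with rates of convergence. For hard connection functions, [8] studies a fixed connection range, and [9] shows that the one-dimensional model with bounded mean degree has labelled entropy of order $n\log n$. Aldous and Ross [10] compute entropies of this order for sparse graphs with vertex names. Distributed compression of sparse Erdős–Rényi and configuration models is treated in [11].

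The closest work is that of Baker and Dettmann [1], who introduced the problem considered here. They take a Hölder continuous connection function whose range $s=s(n)\to0$ satisfies $ns^d\gg\log n$, where $d$ is the dimension. For a fixed number $L$ of equal blocks, they show that the achievable rates are those with
$$\sum_{l\in\Lambda}R_l\ge\frac{|\Lambda|^2}{L}\frac{h^*}{2}\qquad\text{for all }\Lambda\subseteq[L], \tag{1}$$
where $h^*$ is the integrated entropy of an edge. They leave open the case where $L$ grows with $n$.

Both restrictions matter to their argument. When $ns^d\gg\log n$, the node positions can be described at negligible cost. At the connectivity scale $ns^d\asymp\log n$ and below it, this cost is of leading order, and one must find how much of it is unavoidable. When $L$ grows, there are $2^L$ constraints to control at once, and convergence in probability of each one is not enough.

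We assume that $s\to0$, that $ns^d$ is bounded away from zero, and that the connection function has a finite moment of positive order. We prove the following.

1. A limit theorem for the entropy and a conditional Asymptotic Equipartition Property (AEP). To leading order, the geometry costs $\log n$ bits per edge of a spanning forest.
2. The Slepian–Wolf region for bounded rates, with a strong converse. It holds for every partition when $ns^d\gg\log n$, which answers the question in [1]. At lower densities it holds for every partition whose smallest block grows.
3. A proof that the last condition cannot be dropped.

Section II sets up the model and Section III states the results. The proofs are in Section IV, and Section V lists what remains open.

## II. Model and Problem Formulation

### A. Soft Random Geometric Graphs

We write $\log$ for the logarithm to base 2, $h_2$ for the binary entropy function, and $p(x)$ for $p(\|x\|)$. Integrals are over $\mathbb R^d$ unless stated otherwise.

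**Definition 1 (SRGG).** Let $\mathcal K\subset\mathbb R^d$ be compact with unit volume, and let $Z_1,\dots,Z_n$ be independent and uniform on $\mathcal K$. Given these points, let $X_{ij}=X_{ji}$, $i<j$, be independent Bernoulli variables with means $p_{ij}=p((Z_i-Z_j)/s)$. The SRGG $G=G_n$ is the graph on $[n]$ with edge indicators $X_{ij}$.

Put
$$\lambda_n=ns^d,\qquad a_n=\lambda_n+\log n .$$
The following assumption is in force throughout.

**Assumption 1.**

1. The points of $\mathcal K$ within distance $r$ of its boundary have volume $O(r)$.
2. The function $p:[0,\infty)\to[0,1]$ is Borel, $\mu:=\int p>0$, and $\int\|x\|^\alpha p(x)\,dx<\infty$ for some $\alpha\in(0,1]$.
3. We have $s\to0$, $\lambda_n\to\lambda\in(0,\infty]$ and $\lambda_n/a_n\to\theta\in[0,1]$.

The mean degree is asymptotic to $\mu\lambda_n$. If it is bounded away from zero, then $\lambda$ and $\theta$ always exist along a subsequence. Hölder's inequality gives $\int p^{1-\gamma}<\infty$ for some $\gamma\in(0,1)$, which we fix. In particular,
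$$h^*:=\int h_2(p(x))\,dx<\infty .$$
This is the constant of [1], with the prefactor there read as the area of the unit sphere.

The regime of [1] is $\theta=1$. If $p\to0$ at infinity, the condition $\int_0^\infty r^{2d}h_2(p(r))\,dr<\infty$ imposed there implies our moment condition. A Hölder function satisfying that condition can otherwise only tend to 1, and then one takes the complement graph. Assumption 1 also admits discontinuous functions and every integrable power-law tail.

### B. The Information Spectrum

For $S\subseteq[n]$, let $N_S=(X_{ij}:i\in S,\ j\ne i)$. Let $G^S$ be $G$ with the edges inside $S$ deleted, so that $G^S$ carries the same information as $N_{S^c}$. As usual for general sources [12], we study the random variables
$$\imath(S):=-\log\mathbb P(N_S\mid N_{S^c})=-\log\mathbb P(G)+\log\mathbb P(G^S).$$

The *rank* $\operatorname{rk}J$ of a graph $J$ on $[n]$ is $n$ minus its number of components. Equivalently, it is the number of edges in a spanning forest. Put
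$$\rho(S)=\operatorname{rk}G-\operatorname{rk}G^S .$$
The limit of $\rho(S)/n$ is expressed through the random connection model [13].

**Definition 2 (Rate function).** For $\lambda<\infty$, take a Poisson process of intensity $\lambda$ on $\mathbb R^d$, add a point at the origin, and join each pair $x,y$ independently with probability $p(x-y)$. Mark every point independently with probability $t$, and delete the edges whose ends are both marked. Let $\mathcal C_t$ be the component of the origin, and set $\kappa_\lambda(t)=\mathbb E[1/|\mathcal C_t|]$, with $1/\infty=0$. For $\lambda=\infty$, set $\kappa_\infty(t)=\mathbf 1\{t=1\}$. For $t\in[0,1]$, define
$$\Phi_\lambda(t)=\kappa_\lambda(t)-\kappa_\lambda(0),\qquad f(t)=\theta\,\frac{h^*t^2}{2}+(1-\theta)\,\Phi_\lambda(t).$$

## III. Main Results

**Theorem 1 (Limit Theorem).** Under Assumption 1,
$$\lim_{n\to\infty}\frac{H(G_n)}{na_n}=f(1)=\theta\,\frac{h^*}{2}+(1-\theta)(1-\kappa_\lambda(0)).$$

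The information content concentrates, and so do its conditional versions.

**Theorem 2 (Conditional AEP).** Let Assumption 1 hold, and let $S_n\subseteq[n]$ be deterministic sets with $|S_n|/n\to t$. In the case $\lambda=\infty$, $\theta<1$, $t=1$, suppose also that $S_n=[n]$. Then $\imath(S_n)/(na_n)\to f(t)$ in probability and in mean.

We turn to distributed compression. For each $n$, fix a partition of $[n]$ into non-empty blocks $V_1,\dots,V_L$. Here $L$ may depend on $n$ and the sizes may differ. Put $b_n=\min_l|V_l|$ and $V_\Lambda=\bigcup_{l\in\Lambda}V_l$. Encoder $l$ maps $N_{V_l}$ to a message in a set $\mathcal M_l$. The decoder sees only the $L$ messages, and $P_E^{(n)}$ is the probability that it fails to output $G_n$.

The rates $R_l=R_l^{(n)}$ may depend on $n$, but lie in a fixed interval $[0,R_{\max}]$. They are *achievable* if, for every $\epsilon>0$, there are codes with $P_E^{(n)}\to0$ and
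$$\log|\mathcal M_l|\le(R_l+\epsilon)|V_l|a_n\qquad\text{for all }l. \tag{2}$$
For $\theta=1$ and a fixed number of equal blocks, a diagonal argument shows that this agrees with the definition in [1].

**Theorem 3 (Rate Region).** Let Assumption 1 hold, and suppose that $\theta=1$ or $b_n\to\infty$. Then bounded rates are achievable if and only if
$$\liminf_{n\to\infty}\ \min_{\Lambda\subseteq[L]}\left\{\sum_{l\in\Lambda}\frac{|V_l|}{n}R_l-f\!\left(\frac{|V_\Lambda|}{n}\right)\right\}\ge0. \tag{3}$$
If (3) fails, there is an $\epsilon>0$ such that all codes satisfying (2) have $\limsup_n P_E^{(n)}=1$.

**Remark 1.** For a fixed number of equal blocks and fixed rates, (3) reads $\sum_{l\in\Lambda}R_l\ge Lf(|\Lambda|/L)$. There are four regimes.

- If $\lambda_n\gg\log n$, this is (1).
- If $\lambda_n\sim c\log n$ and rates are normalised by $\lambda_n$ as in [1], the constraints (1) for proper subsets are unchanged. The last constraint becomes $\frac1L\sum_lR_l\ge h^*/2+1/c$.
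- If $1\ll\lambda_n\ll\log n$, the only constraint is $\frac1L\sum_lR_l\ge1$. The $n\log n$ bits can be divided among the encoders in any proportions.
- If $\lambda<\infty$, the constraints are $\sum_{l\in\Lambda}R_l\ge L\Phi_\lambda(|\Lambda|/L)$.

At the other extreme, take $L=n$ and $\lambda_n\gg\log n$. Then $(h^*/2+\epsilon)\lambda_n$ bits from each node suffice, which matches the centralised optimum.

**Remark 2.** We do not use the identity $H(N_S\mid N_{S^c})=H(G[S])$ stated in [1, Lemma 2], because the edges leaving $S$ carry information about the positions in $S$. Let $|S|/n\to t\in(0,1)$. By Theorems 1 and 2, the two sides agree up to $o(na_n)$ when $\theta=1$. When $\lambda=\infty$ and $\theta<1$, they differ by $(t+o(1))n\log n$.

**Theorem 4 (Bounded Blocks).** Let Assumption 1 hold. Suppose that $\theta=0$, or that $0<\theta<1$ and $h^*>0$. If all block sizes are bounded by a constant, then there are bounded rates that satisfy (3) and are not achievable.

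## IV. Proofs

The positive constants $c,C$ do not depend on $n$ or on the sets under discussion, and $n$ is always large. "With high probability" (w.h.p.) means with probability tending to 1. We write $o_P(x_n)$ for a term whose ratio to $x_n$ tends to 0 in probability.

### A. Preliminary Estimates

Realise $X_{ij}$ as $\mathbf 1\{U_{ij}\le p_{ij}\}$, with independent uniform variables $U_{ij}$. For $u\ge1$, let $T_u\subseteq G$ be the thinned graph whose edges are the pairs with $U_{ij}\le\min(1,u/\lambda_n)p_{ij}$.

Given $Z_i$, the pairs $(Z_j,U_{ij})$, $j\ne i$, are independent. For integrable $g\ge0$, a change of variables and dominated convergence give
$$\mathbb E\Big[g\Big(\tfrac{Z_i-Z_j}{s}\Big)\Bigm| Z_i\Big]\le s^d\!\int g,\qquad \mathbb E\,g\Big(\tfrac{Z_i-Z_j}{s}\Big)=s^d\Big(\int g+o(1)\Big). \tag{4}$$

To avoid any continuity assumption, we code with a regular substitute for $p$.

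**Lemma 1.** For every $\epsilon>0$ there is a radial function $q:\mathbb R^d\to(0,1)$, equal to $\|x\|^{-d-1}$ outside a ball, such that $\log q$ and $\log(1-q)$ are Lipschitz and
$$h_q:=\int\big[-p\log q-(1-p)\log(1-q)\big]\le h^*+\epsilon .$$

*Proof.* By the moment condition, choose $r\ge2$ so that the region $\|x\|>r$, with $q=\|x\|^{-d-1}$, contributes at most $\epsilon/3$. On the ball, first take $q$ to be $p$ clipped to $[\eta,1-\eta]$, where $\eta\le r^{-d-1}$. The integrand is then at most $h_2(p)+h_2(\eta)$, so the excess is at most $\epsilon/3$ for small $\eta$. Finally, approximate the clipped function in $L^1$ by a radial Lipschitz function with values in $[\eta,1-\eta]$ and boundary value $r^{-d-1}$. The integrand is Lipschitz in $q$ on this interval, so a close enough approximation costs at most $\epsilon/3$. ∎

Fix $\epsilon$ and $q$; constants may depend on them. With $q_{ij}=q((Z_i-Z_j)/s)$, put
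$$Y_{ij}=-X_{ij}\log q_{ij}-(1-X_{ij})\log(1-q_{ij})\ge0 .$$
Define $Y^*_{ij}$ in the same way from $p$. For a set $D$ of pairs, write $Y(D)=\sum_{ij\in D}Y_{ij}$, and similarly $Y^*(D)$. For a set $S$ of nodes, write $Y(S)=Y(\binom S2)$.

By (4) and the moment condition, $\mathbb E[Y_{ij}^2e^{\beta Y_{ij}}\mid Z_i]\le Cs^d$ for some $\beta>0$. Hence, for $w\in[0,1]$ and $0<y\le\beta$,
$$\mathbb E[e^{ywY_{ij}}\mid Z_i]\le\exp\big(s^d(ywh_q+Cy^2)\big).$$
For deterministic weights $w_j\in[0,1]$, Chernoff's bound now gives
$$\mathbb P\Big(\sum_{j\ne i}w_jY_{ij}\ge s^dh_q\sum_{j\ne i}w_j+Cy\lambda_n+\frac{2\ln n}{y}\Big)\le n^{-2}. \tag{5}$$

Also, by (4) and $\int p^{1-\gamma}<\infty$, each of $\sum_jY_{ij}$, $\sum_jY_{ij}^*$ and $\deg_G(i)$ has second moment at most $C\lambda_n^2$. The second moment of $\deg_{T_u}(i)$ is at most $Cu^2$.

The next lemma is a truncated form of the vertex exposure argument [14].

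**Lemma 2.** Let $\Psi_1,\dots,\Psi_Q$ be integrable functions of $(Z,U)$. Suppose that for each node $i$ there is a variable $W_i\ge0$ with $\mathbb EW_i^2\le\sigma^2$, such that every $\Psi_k$ is within $W_i$ of a function that does not depend on $Z_i$ or $(U_{ij})_j$. Then
$$\mathbb E\max_k|\Psi_k-\mathbb E\Psi_k|\le C\sigma n^{3/4}(\ln 2Q)^{1/4}.$$

*Proof.* Let $\mathcal F_i$ be generated by the variables whose indices are all at most $i$. Put $\xi_{k,i}=\mathbb E[\Psi_k\mid\mathcal F_i]-\mathbb E[\Psi_k\mid\mathcal F_{i-1}]$. The hypothesis gives
$$|\xi_{k,i}|\le\widetilde W_i:=\mathbb E[W_i\mid\mathcal F_i]+\mathbb E[W_i\mid\mathcal F_{i-1}],\qquad \mathbb E\widetilde W_i^2\le4\sigma^2 .$$
Split $\xi_{k,i}$ according to whether $\widetilde W_i\le K$, and centre both parts given $\mathcal F_{i-1}$.

The first parts are martingale differences bounded by $2K$. By the Azuma–Hoeffding bound, the largest absolute value of their $Q$ sums has mean at most $2K\sqrt{2n\ln 2Q}$. The second parts are bounded, for all $k$ at once, by $\widetilde W_i\mathbf 1\{\widetilde W_i>K\}$ plus its conditional mean. They contribute at most $8n\sigma^2/K$. Take $K=\sigma(n/\ln 2Q)^{1/4}$. ∎

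By (4) and Lemma 2, uniformly over any deterministic family of $2^{o(n)}$ sets $D$,
$$Y(D)=|D|s^dh_q+o_P(n\lambda_n),\qquad Y^*(D)=|D|s^dh^*+o_P(n\lambda_n). \tag{6}$$

**Lemma 3.** For $1\le u\le\lambda_n$ and $S\ne[n]$,
$$\mathbb E[n-\operatorname{rk}T_u^S]\le Cn\Big(s+\frac{n}{u|S^c|}\Big). \tag{7}$$
Moreover, $\rho(S)=n\Phi_\lambda(|S|/n)+o_P(n)$ uniformly over any deterministic family of $2^{o(n)}$ sets $S$. When $\lambda=\infty$, we require here that each set either equals $[n]$ or has size at most $(1-\delta)n$, for a fixed $\delta>0$.

*Proof.* The number of components of a graph is $\sum_i1/|\mathcal C(i)|$, where $\mathcal C(i)$ is the component of $i$. This is at most $\sum_i1/(1+\deg i)$.

Choose $r$ with $\int_{\|x\|\le r}p\ge\mu/2$. Except with probability $O(s)$, the point $Z_i$ is farther than $rs$ from the boundary. Given such a $Z_i$, the number of $T_u$-neighbours of $i$ in $S^c$ is $\mathrm{Bin}(m,\pi)$, with $m\ge|S^c|-1$ and $\pi\ge u\mu/(2n)$. The bound $\mathbb E[1/(1+\mathrm{Bin}(m,\pi))]\le1/((m+1)\pi)$ proves (7).

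For the second claim, add $\emptyset$ to the family. It suffices to show that $n-\operatorname{rk}G^S=n\kappa_\lambda(|S|/n)+o_P(n)$ uniformly. This is trivial for $S=[n]$.

If $\lambda=\infty$, use $\operatorname{rk}G^S\ge\operatorname{rk}T_u^S$, then (7), then Lemma 2 with $\sigma=Cu$. For each fixed $u$, these give
$$\mathbb E\max_{S\ne[n]}(n-\operatorname{rk}G^S)\le Cn/(u\delta)+o(n).$$
Now let $u\to\infty$.

If $\lambda<\infty$, Lemma 2 applies with $W_i=\deg_G(i)$, so only the means need attention. Let $|S|/n\to t$, and let $I$ be a uniform node. We must show that $\mathbb E[1/|\mathcal C(I)|]\to\kappa_\lambda(t)$ in $G^S$.

Suppose first that $p$ vanishes beyond $r$. For fixed $k$, the variable $\min(|\mathcal C(I)|,k)$ is determined by the graph in the ball of radius $krs$ about $Z_I$. This ball lies in $\mathcal K$ w.h.p. The other points in it, rescaled and marked by membership of $S$, converge in total variation to the marked Poisson process of Definition 2 on that ball. Letting $k\to\infty$ gives the limit.

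For general $p$, deleting the edges longer than $rs$ changes the mean by at most $\lambda_n\int_{\|x\|>r}p$. In the Poisson model, the truncated components increase to $\mathcal C_t$ as $r\to\infty$. So the limit holds in general.

Finally, adding a node to $S$ changes $\mathbb E\operatorname{rk}G^S$ by at most $\mu\lambda_n$. Hence the convergence is uniform in $t$. ∎

### B. Theorems 1 and 2

Let $G_D$ be the graph on $[n]$ formed by the edges of $G$ in $D$. Let $v(J)$ be the number of non-isolated nodes of $J$.

Part (a) of the next lemma is the position quantisation of [3] and [1]. Part (b) never says where a component is located, and this is what produces the rank.

**Lemma 4.** Let $D,D'$ be disjoint sets of pairs with $D\subseteq\binom S2$. For each value of $G_{D'}$ there is a prefix-free code for $G_D$ whose length $\operatorname{len}(D\mid D')$ satisfies the following.

(a) Always, $\operatorname{len}(D\mid D')\le Y(D)+C(1+v(G_D))\log n$.

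(b) If $\theta<1$, then w.h.p., simultaneously for all such $S,D,D'$ with $|S|\ge n/\log^6n$,
$$\operatorname{len}(D\mid D')\le Y(D)+(\operatorname{rk}G_{D\cup D'}-\operatorname{rk}G_{D'})\log n+C|S|\log\log n .$$

*Proof.* We give two self-delimiting formats, distinguished by a leading bit. The codeword of a graph is the shortest string that decodes to it. Its length therefore depends only on $G_D$ and $G_{D'}$; the positions serve only to exhibit a short string.

(a) Write down $v=v(G_D)$, the labels of the non-isolated nodes, and their positions rounded to mesh $s/n$. This takes $C(1+v)\log n$ bits, since $s^d\ge c/n$. Then encode the pairs of $D$ among these nodes by the Shannon code for independent bits, with probabilities given by $q$ at the rounded positions. By Lemma 1, rounding changes each of the at most $vn$ log-probabilities by $O(1/n)$. This step takes at most $Y(D)+Cv+1$ bits.

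(b) Here $\lambda_n=O(\log n)$. Put $\ell=(\log n)^{9/\alpha}$ and $M=\ell^d\log^2n$. Tile $\mathbb R^d$ by cubic cells of side $\ell s=o(1)$, and call an edge *cut* if its ends lie in different cells.

The set of $z\in\mathcal K$ for which $z$ and $z+sx$ lie in different cells has volume at most $C\min(1,\|x\|/\ell)\le C(\|x\|/\ell)^\alpha$. So the expected number of cut edges is at most $Cn\lambda_n\ell^{-\alpha}=O(n/\log^8n)$. The number of nodes in a cell is binomial with mean at most $\lambda_n\ell^d$. By Markov's and Chernoff's inequalities, w.h.p. there are at most $n/\log^7n$ cut edges and at most $M$ nodes in every cell. We work on this event.

Let $J$ and $J'$ be $G_{D\cup D'}$ and $G_{D'}$ with their cut edges removed. The string has four parts.

1. List the cut edges of $G_{D\cup D'}$. This takes $O(n/\log^6n)=O(|S|)$ bits and reveals $J'$.

2. Choose $m=\operatorname{rk}J-\operatorname{rk}J'$ edges of $J$ whose addition to $J'$ produces the components of $J$. They belong to $D$ and form a forest on $S$. Root this forest, flag the roots, and give the parent of every other node. This takes at most $m\log n+2|S|$ bits and reveals the components of $J$. Note that
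$$m\le\operatorname{rk}G_{D\cup D'}-\operatorname{rk}G_{D'}+n/\log^7n .$$

3. Give the position of each node of $S$ relative to the corner of its cell, rounded to mesh $s/M$. This takes $O(|S|\log\log n)$ bits.

4. Two nodes of $S$ in one component of $J$ share a cell, so their displacement is now known to within $O(s/M)$. At most $M|S|$ pairs of $D$ are of this kind. Encode them by the Shannon code as in (a), using at most $Y(D)+C|S|$ bits.

Any other pair of $D$ is an edge only if it was listed in part 1. Adding the four lengths proves (b). ∎

**Lemma 5.** For any deterministic sets of pairs $D=D_n$,
$$-\log\mathbb P(G_D)=|D|s^dh^*+\operatorname{rk}(G_D)\log n+o_P(na_n).$$

*Proof.* Kraft's inequality gives
$$\mathbb P\big(-\log\mathbb P(G_D)\ge\operatorname{len}(D\mid\emptyset)+x\big)\le2^{-x}. \tag{8}$$
Take $x=n$, and apply Lemma 4 with $S=[n]$, using (a) if $\theta=1$ and (b) otherwise. The upper bound follows from (6), since $\epsilon$ is arbitrary.

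For the lower bound, fix a spanning forest $F(g)$ of each graph $g$, and set
$$\nu(z\mid g)=\prod_{ij\in F(g)}\frac{p((z_i-z_j)/s)}{\mu s^d}.$$
Integrating out one leaf at a time shows that $\int_{\mathcal K^n}\nu(z\mid g)\,dz\le1$. Therefore
$$\mathbb E\left[\frac{\nu(Z\mid G_D)\,\mathbb P(G_D)}{\mathbb P(G_D\mid Z)}\right]\le1 .$$
Since $-\log\mathbb P(G_D\mid Z)=Y^*(D)$, Markov's inequality shows that w.h.p.
$$-\log\mathbb P(G_D)\ge Y^*(D)+\operatorname{rk}(G_D)\log\frac{n}{\mu\lambda_n}-\sum_{ij\in F(G_D)}\log\frac1{p_{ij}}-n .$$

Now $\gamma\ln(1/p_{ij})\le\ln a_n+p_{ij}^{-\gamma}/a_n$. By (4), the sum of $p_{ij}^{-\gamma}$ over all edges of $G$ has mean at most $Cn\lambda_n$. So the sum over the forest has mean $O(n\log a_n)=o(na_n)$. Also $|\log(\mu\lambda_n)|=o(a_n)$. The lower bound now follows from (6). ∎

*Proof of Theorems 1 and 2.* Apply Lemma 5 to $G$ and to $G^S$, and subtract. For any deterministic $S=S_n$, this gives
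$$\imath(S)=\binom{|S|}2s^dh^*+\rho(S)\log n+o_P(na_n). \tag{9}$$
If $\theta=1$, the rank term is $o(na_n)$. Otherwise Lemma 3 evaluates it. This proves convergence in probability.

Next, $0\le\imath(S)\le\imath([n])$. By (8) and Lemma 4(a), $\imath([n])/(na_n)$ is bounded in $L^2$. Convergence in mean follows by uniform integrability. Theorem 1 is the case $S=[n]$. ∎

### C. Theorem 3

Call a non-empty set of the form $V_\Lambda$ a *union*. For any $S\subseteq[n]$, put $R(S)=\sum_l|S\cap V_l|R_l$. Let $\operatorname{len}(S)$ be the length given by Lemma 4 when $D=\binom S2$ and $D'$ consists of all other pairs.

We need to bound $\operatorname{len}(S)$ for all unions at once, with an error that is small compared with $|S|a_n$. When $\theta<1$, Lemma 2 does this for large unions. Small unions need a separate argument.

**Lemma 6.** Suppose that $\theta<1$, $b_n\to\infty$ and $\delta_n\to0$, and fix $\eta>0$. Then w.h.p. every union $S$ with $|S|\le\delta_nn$ satisfies

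1. $Y(S)\le\eta|S|a_n$;
2. $v(G[S])\le\eta|S|$, provided $|S|\le n/\log^6n$;
3. $\rho(S)\le2\eta|S|$.

*Proof.* **A good event.** Let $\mathcal E$ be the event that both of the following hold.

- Every node $i$ has $\sum_jY_{ij}\le C_0a_n$ and $\deg_G(i)\le\log^3n$.
- For every power of two $K\ge\delta_n^{-1/2}$, there is a subgraph $J_K\subseteq G$ with maximum degree at most $K$ and $\operatorname{rk}G-\operatorname{rk}J_K\le nK^{-1/4}$.

For large $C_0$, the first property holds w.h.p., by (5) with $y=\beta$ and a binomial tail bound.

For the second, take $u=K^{1/3}$, and obtain $J_K$ from $T_u$ by deleting all edges at nodes of degree greater than $K$. The expected number of deleted edges is at most
$$K^{-1}\sum_i\mathbb E\deg_{T_u}(i)^2\le CnK^{-1/3}.$$
If $u\ge\lambda_n$, then $T_u=G$. If $u<\lambda_n$, then $s\le1/\lambda_n\le1/u$, and (7) gives $\mathbb E[\operatorname{rk}G-\operatorname{rk}T_u]\le CnK^{-1/3}$. By Markov's inequality, the property fails for a given $K$ with probability at most $CK^{-1/12}$. Summing over powers of two shows that $\mathbb P(\mathcal E)\to1$.

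**One set.** Fix $S$ of size $m=tn$, where $t\le\delta_n$. The law of the configuration and the event $\mathcal E$ are invariant under relabelling. To bound the probability that $\mathcal E$ holds and $S$ violates a claim, we may therefore fix a configuration in $\mathcal E$ and sample $S=\{I_1,\dots,I_m\}$ without replacement. Given the past, $I_j$ takes each value with probability at most $2/n$.

Suppose that adapted variables $\xi_j\in[0,1]$ have conditional means at most $2\tau$, where $0<\tau\le1$. By convexity, $\mathbb E[\tau^{-\xi_j}\mid\text{past}]\le3$. Hence, for $x>0$,
$$\mathbb P\Big(\sum_{j\le m}\xi_j\ge xm\Big)\le3^m\tau^{xm}. \tag{10}$$

For claim 1, take $\xi_j=\sum_{k<j}Y_{I_kI_j}/(C_0a_n)$, with $\tau=t$ and $x=\eta/C_0$.

Next, let $J$ be any graph of maximum degree at most $2t^{-1/2}$. Let $\xi_j$ indicate that $I_j$ has a $J$-neighbour among $I_1,\dots,I_{j-1}$. Then (10) applies with $\tau=2t^{1/2}$. Every non-isolated node of $J[S]$ has an earlier or a later neighbour, and the reversed sample has the same law. Thus
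$$\mathbb P\big(v(J[S])\ge\eta m\big)\le2\cdot3^m(2t^{1/2})^{\eta m/2}. \tag{11}$$
If $t\le\log^{-6}n$, we may take $J=G$. This handles claim 2.

For claim 3, take $J=J_K$ with $t^{-1/2}\le K<2t^{-1/2}$. Extend a spanning forest of $J$ to a spanning forest $F$ of $G$. Let $A$ be the set of ends of the added edges, so that $|A|\le2nt^{1/8}$. The edges of $F$ not inside $S$ survive in $G^S$. Hence $\rho(S)$ is at most the number of edges of $F[S]$. As $F$ is a forest, this gives
$$\rho(S)\le v(J[S])+|A\cap S| .$$
The first term is controlled by (11). For the second, use (10) with $\xi_j=\mathbf 1\{I_j\in A\}$, $\tau=2t^{1/8}$ and $x=\eta$.

Altogether, the probability that $\mathcal E$ holds and $S$ violates a claim is at most $(Ct^c)^m$, where $c$ depends on $\eta$.

**All unions.** A union of size $m=tn$ contains at most $m/b_n$ of the $L\le n/b_n$ blocks. The number of such unions is at most
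$$\sum_{j\le m/b_n}\binom Lj\le t^{-m/b_n}(1+t)^L\le(e/t)^{m/b_n}.$$
Once $1/b_n\le c/2$, the total failure probability on $\mathcal E$ is at most $\sum_{m\ge1}(Ce\,\delta_n^{c/2})^m$, which tends to 0. ∎

**Lemma 7.** Suppose that (3) holds, and that $\theta=1$ or $b_n\to\infty$. Then w.h.p.
$$\operatorname{len}(S)\le\big(R(S)+3\epsilon|S|\big)a_n\qquad\text{for every union }S. \tag{12}$$

*Proof.* **The case $\theta=1$.** The function $\sum_lx_lR_l-h^*(\sum_lx_l)^2/(2n)$ is concave on the box $\prod_l[0,|V_l|]$, so its minimum is attained at a vertex. By (3), it follows that $h^*|S|^2/(2n)\le R(S)+o(n)$ uniformly over *all* $S\subseteq[n]$.

If $h^*|S|>2\epsilon n$, the error term is at most $\epsilon|S|$. Otherwise the left side is itself at most $\epsilon|S|$. Using $h_q\le h^*+\epsilon$, we obtain
$$\frac{h_q}{n}\binom{|S|}2\le R(S)+2\epsilon|S|\qquad\text{for all }S\subseteq[n].$$

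Give each pair a supply $h_q/n$, to be shared between its two ends, and give node $i$ the capacity $R(\{i\})+2\epsilon$. The last display is Hall's condition for this transport problem, which is a fractional form of Hakimi's orientation problem [15]. By the max-flow min-cut theorem, there are deterministic weights $w_{ij}\ge0$ with
$$w_{ij}+w_{ji}=1,\qquad \frac{h_q}{n}\sum_{j\ne i}w_{ij}\le R(\{i\})+2\epsilon .$$

Apply (5) at every node, with $y=\sqrt{\ln n/\lambda_n}\to0$. W.h.p., for all $S$,
$$Y(S)\le\sum_{i\in S}\sum_{j\ne i}w_{ij}Y_{ij}\le\big(R(S)+(2\epsilon+o(1))|S|\big)\lambda_n .$$
Since $\log n=o(a_n)$, Lemma 4(a) gives (12).

**The case $\theta<1$.** There are at most $2^{n/b_n}=2^{o(n)}$ unions. By (6), Lemma 3 and (3), uniformly over unions,
$$Y(S)+\rho(S)\log n\le\big(R(S)+\epsilon|S|\big)a_n+o_P(na_n). \tag{13}$$

When $\lambda=\infty$, Lemma 3 does not cover the proper unions with $|S|>(1-\delta)n$. For these, $\rho(S)\le n$ bounds the left side of (13) by $(nf(1)+\epsilon|S|)a_n+o_P(na_n)$. Also, by (3),
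$$nf(1)\le R([n])+o(n)\le R(S)+\delta nR_{\max}+o(n).$$
Since $\delta$ is arbitrary, (13) holds uniformly in this case too.

Choose $\delta_n\to0$, with $\delta_n\ge\log^{-6}n$, so slowly that the error term in (13) is at most $\delta_n^2na_n$ w.h.p. For $|S|\ge\delta_nn$, this error is $o(|S|a_n)$, and (12) follows from Lemma 4(b).

For smaller unions we use Lemma 6. If $|S|\ge n/\log^6n$, Lemma 4(b) gives
$$\operatorname{len}(S)\le(3\eta+o(1))|S|a_n .$$
If $|S|<n/\log^6n$, Lemma 4(a) and $|S|\ge b_n$ give
$$\operatorname{len}(S)\le(\eta+C\eta+C/b_n)|S|a_n .$$
For small $\eta$, both bounds imply (12). ∎

*Proof of Theorem 3.* **Achievability.** We use random binning [16], [17]. Encoder $l$ assigns to each of its possible inputs an independent uniform index from a set of size $\lceil2^{(R_l+4\epsilon)|V_l|a_n}\rceil$. Call a graph *typical* if it satisfies (12). The decoder outputs the typical graph that matches all the indices, if there is exactly one. By Lemma 7, $G$ is typical w.h.p.

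Consider a typical graph $g\ne G$. Let $\Lambda$ be the set of encoders whose inputs differ under $g$ and $G$, and let $S=V_\Lambda$. Then $g^S=G^S$. By Kraft's inequality, there are at most $2^{(R(S)+3\epsilon|S|)a_n}$ such graphs $g$ for a given $\Lambda$. Each matches all the indices with probability at most $2^{-(R(S)+4\epsilon|S|)a_n}$. So the probability of a false match is at most
$$\sum_{\Lambda\ne\emptyset}2^{-\epsilon|V_\Lambda|a_n}\le\big(1+2^{-\epsilon b_na_n}\big)^n-1 .$$
This tends to 0, because $b_na_n/\log n\to\infty$ under either hypothesis. Hence some deterministic choice of indices has $P_E^{(n)}\to0$. It satisfies (2) with $5\epsilon$ in place of $\epsilon$, and $\epsilon$ was arbitrary.

**Converse.** We use the counting argument of [12, Ch. 7]. If (3) fails, there are $\eta>0$ and, along a subsequence, unions $S$ with $R(S)\le nf(|S|/n)-3\eta n$.

We have $\rho(S)\ge n\Phi_\lambda(|S|/n)-o_P(n)$. When $\lambda=\infty$ and $S\ne[n]$ this follows from $\rho(S)\ge0$, and otherwise it follows from Lemma 3. By (9), w.h.p.
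$$\imath(S)\ge(R(S)+2\eta n)a_n. \tag{14}$$

Take $\epsilon=\eta$ in (2). Given $N_{S^c}$, the messages of the blocks outside $S$ are fixed. So at most $2^{(R(S)+\eta n)a_n}$ graphs are decoded correctly. Those among them that satisfy (14) have total conditional probability at most $2^{-\eta na_n}$. Hence $P_E^{(n)}\to1$ along the subsequence. ∎

### D. Theorem 4

The quantity $\rho(S)$ is at most the number of edges inside $S$. By Lemma 3, therefore, $\Phi_\lambda(t)\le\lambda\mu t^2/2$ when $\lambda<\infty$. So in all cases there is a constant $C_1$ with $f(t)\le C_1t^2$ for $t<1$.

Fix a small $\tau>0$ and a union $A$ with $|A|/n\to\tau$. Give rate $2C_1\tau$ to the blocks in $A$, and rate $2C_1+f(1)/\tau$ to the others. A union $S$ with $t=|S|/n\le2\tau$ has $R(S)/n\ge2C_1\tau t\ge f(t)$. A larger union has at least $(\tau-o(1))n$ nodes outside $A$, so $R(S)/n\ge f(1)-o(1)$. Since $f$ is non-decreasing, (3) holds.

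Now take $\epsilon=\tau$ in (2). The block sizes are bounded and $a_n=O(\log n)$. So every encoder in $A$ sends at most $C_2\tau\log n$ bits, where $C_2$ does not depend on $\tau$.

Suppose that a random variable $\Xi$ determines a set $S\subseteq A$ and the graph $G^S$. Given $\Xi$, only the messages of blocks that meet $S$ can vary. Hence
$$\mathbb P(\text{correct decoding}\mid\Xi)\le2^{C_2\tau|S|\log n}\max_g\mathbb P(G=g\mid\Xi). \tag{15}$$
We choose $\Xi$ so that the right side tends to 0 in probability.

**The case $\theta=0$.** Let $m$ be the number of two-node components of $G$ contained in $A$, and let $S$ be the set of their nodes. By (4),
$$\mathbb Em\ge\binom{|A|}2(\mu+o(1))s^d(1-2\mu s^d)^{n}=n^{1-o(1)}.$$
Lemma 2, with $W_i=1+\deg_G(i)$, shows that $m\ge n^{0.9}$ w.h.p.

Take $\Xi=(S,G^S)$. By exchangeability, $G[S]$ is conditionally uniform on the perfect matchings of $S$. Their number is at least $m!$, which exceeds $2^{|S|(\log n)/4}$ w.h.p. So (15) tends to 0 if $C_2\tau<1/4$.

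**The case $0<\theta<1$.** Since $h^*>0$, there are constants $\eta,\ell,\pi>0$ such that two independent uniform points $x,x'$ in a cube of side $\ell$ satisfy $p(x-x')\in[\eta,1-\eta]$ with probability $\pi$.

The domain $\mathcal K$ has non-empty interior, so it contains at least $cn/\log n$ disjoint cubes of side $\ell s$. The number of nodes of $A$ in one of these cubes is binomial, with mean $\zeta\sim c_1\tau\log n$, where $c_1=\ell^d\theta/(1-\theta)$. Put $m=\lceil\sqrt\tau\log n\rceil$. For small $\tau$, this number is at least $m$ with probability at least
$$(1-o(1))\,e^{-\zeta}(\zeta/m)^m\ge n^{-1/2}.$$
These events are negatively correlated for distinct cubes, since multinomial counts are negatively associated [18]. By Chebyshev's inequality, one of them occurs w.h.p.

Let $S$ consist of the $m$ lowest-labelled nodes of $A$ in the first such cube. Given which cube, if any, contains each node, the positions in $S$ are independent and uniform in that cube. By Chebyshev's inequality again, w.h.p. at least $\pi m^2/4$ pairs in $S$ have $p_{ij}\in[\eta,1-\eta]$.

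Take $\Xi=(Z,G^S)$. As $S$ depends only on $Z$, the edges inside $S$ remain independent given $\Xi$. So w.h.p.
$$\max_g\mathbb P(G=g\mid\Xi)\le(1-\eta)^{\pi m^2/4}\le2^{-c_2\sqrt\tau|S|\log n},$$
where $c_2>0$ does not depend on $\tau$. For small $\tau$ we have $c_2\sqrt\tau>C_2\tau$, and (15) tends to 0.

In both cases $P_E^{(n)}\to1$, so the rates are not achievable. ∎

## V. Conclusion

Under Assumption 1, the information in an SRGG has two leading parts: the entropy of the edges given the positions, and $\log n$ bits for each edge of a spanning forest. Together they determine the Slepian–Wolf region for bounded rates. This holds for all partitions when $ns^d\gg\log n$, and for partitions into growing blocks down to bounded mean degree.

Several questions remain. Theorem 4 shows that bounded blocks can shrink the region when $ns^d=O(\log n)$, but it does not identify the smaller region. For hard connection functions with $ns^d\gg\log n$ we have $f=0$, so a finer normalisation is needed. Our codes are not computationally efficient, and we have not treated vanishing mean degree.
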